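\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,graphicx,times}
\usepackage[left=3cm,right=2.6cm,top=2.1cm,bottom=2.1cm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\eps}{\varepsilon}

\title{Tight Rates of Distributed Clipped Stochastic Gradient Descent with Heavy-tailed Noise over Prescribed and State-dependent Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the worst-case error of distributed clipped stochastic gradient descent is determined. A network of $N$ agents minimizes an average of convex $L$-smooth functions over $B$-strongly connected directed graphs with doubly stochastic weights, and the gradient noise has a bounded $p$-th moment, $1<p\le2$. For the time-averaged optimality gap at a fixed confidence level, we prove upper and lower bounds that agree up to constants. The lower bounds cover all deterministic schedules with nondecreasing clipping levels and nonincreasing step sizes at most $1/(4L)$. The answer depends on whether the graphs are prescribed or may depend on the agents' states. State dependence acts as an additional heterogeneity of size $\sigma\tau^{-(p-1)/p}$, where $\sigma$ is the noise level and $\tau$ is the worst-case mixing time. This produces a critical tail index. Suppose that the agents have independent noises and a common minimizer, and that $N$ grows with the other parameters fixed. Then state dependence costs only a constant factor if $p\le4/3$. If $p>4/3$, it delays linear speedup from order $N^{3p-1}$ to order $N^{(3p+1)/(3-p)}$ iterations.
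\end{abstract}

\section{Introduction}
Distributed stochastic gradient methods alternate between averaging with neighbors and taking a local noisy gradient step. When the noise has only a $p$-th moment, $p\in(1,2]$, clipping the gradient is the standard way to obtain guarantees in high probability. For smooth convex problems, centralized clipped stochastic gradient descent (SGD) attains the rate $\widetilde{\mathcal O}(T^{-(p-1)/p})$ \cite{sadiev,nguyen}. With a central server, a linear speedup in the number $N$ of agents is available as well \cite{gorbunov}.

Yang, Lu and Wang \cite{ylw} analyze clipped SGD over time-varying directed graphs. Without knowing the horizon $T$, they obtain the rate $\widetilde{\mathcal O}(T^{-(p-1)/(2p)})$, multiplied by a polynomial in $N$ and in the mixing time. We ask how far this guarantee can be improved for their algorithm, their graph class and their error criterion.

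One feature of their analysis leads to a second question. Their estimate of the network error holds along every sample path. It therefore makes no distinction between a graph sequence fixed in advance and one that responds to the agents' states. Graphs of the second kind arise when the states are positions and links form between nearby agents; see \cite{lobel} for optimization with state-dependent communication. We ask whether the two kinds of graphs are equally hard once the bounds are sharp.

The closest earlier bounds are listed in Table \ref{tab}. For finite variance and symmetric weights drawn independently of the states, Koloskova et al.\ \cite{koloskova} bound the expected error of unclipped SGD by four terms, one of which couples the noise with the mixing time. For a fixed mixing matrix, the dependence on the topology is refined beyond the spectral gap in \cite{vogels,takezawa}. Lower bounds for periodic exact averaging with a constant step size and no clipping are proved in \cite{woodworth,glasgow,patel}. Under heavy tails, Armacki, Cai and Sayed \cite{armacki} obtain the optimal leading term and linear speedup for clipped SGD on non-convex problems, with a fixed graph and a known horizon. These results do not determine the network terms under heavy tails, and they do not compare the two kinds of graphs.

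\begin{table}[t]
\caption{Related guarantees for distributed stochastic gradient methods. A factor $N$ in the leading term requires independent noises. In \cite{armacki} the error is the squared gradient norm.}
\label{tab}
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{cccccc}
\toprule
Ref. & Loss function & Graph & Moment & Leading term & Lower bound on network terms\\
\midrule
\cite{koloskova} & Convex & Independent of the states & $p=2$ & $\mathcal O((NT)^{-1/2})$ & One term, strongly convex case\\
\cite{gorbunov} & Convex & Central server & $p\le2$ & $\widetilde{\mathcal O}((NT)^{-\frac{p-1}{p}})$ & Not applicable\\
\cite{armacki} & Non-convex & Fixed & $p\le2$ & $\widetilde{\mathcal O}((NT)^{-\frac{2p-2}{3p-2}})$ & No\\
\cite{ylw} & Convex & $B$-strongly connected & $p\le2$ & $\widetilde{\mathcal O}(T^{-\frac{p-1}{2p}})$ & No\\
\textbf{This work} & Convex & Same, prescribed or state-dependent & $p\le2$ & $\Theta((NT)^{-\frac{p-1}{p}})$ & All terms\\
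\bottomrule
\end{tabular}}
\end{table}

In this paper, both questions are answered. Let $w$ bound the positive weights from below and put $\tau=BN^2/w$. Let $R$ bound the initial distance to a minimizer, and let $\zeta$ bound the local gradients there. Consider deterministic schedules with nondecreasing clipping levels and nonincreasing step sizes at most $1/(4L)$. For independent noises and fixed confidence, the best worst-case bound on the time-averaged gap is of order
\[
\min\bigg\{LR^2,\ \frac{LR^2\tau}{T}+\frac{\sigma R}{(NT)^{\frac{p-1}{p}}}+\Big(\frac{\sqrt L\,\zeta_{\rm eff}\,\tau R^2}{T}\Big)^{\frac23}\bigg\},
\]
where
\[
\zeta_{\rm eff}=\zeta\ \text{ for prescribed graphs},\qquad
\zeta_{\rm eff}=\zeta+\sigma\tau^{-\frac{p-1}{p}}\ \text{ for state-dependent graphs}.
\]
If the noises may be correlated across agents, as in \cite{ylw}, the same formula holds with $T$ in place of $NT$. Not knowing $T$ costs at most a logarithmic factor. Hence the exponent in \cite{ylw} can be doubled, and no further.

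The term added by state dependence comes from a simple rule, in which each agent communicates with the agents immediately below and above it. Whether this term matters depends on the tails. For independent noises, $\zeta=0$ and the remaining parameters fixed, it costs a power of $N$ exactly when $p>4/3$.

Section \ref{sec2} sets up the problem. Section \ref{sec3} states the results, and Section \ref{sec4} describes the hard instances. Section \ref{sec5} concludes, and the longer proofs are in the Appendix.

\textbf{Notations}: We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. For $v=(v_1,\dots,v_N)\in(\mathbb R^d)^N$, let $\bar v=\frac1N\sum_iv_i$ and $\|v\|_N^2=\frac1N\sum_i\|v_i\|^2$. Matrices of size $N\times N$ act on the agent index, and $J$ is the matrix with all entries $1/N$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. We do not optimize them.

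\section{Preliminaries and Problem Formulation}\label{sec2}
\subsection{Distributed Optimization over Two Kinds of Graphs}
There are $N\ge2$ agents, whose aim is to minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$. At time $t$, agent $i$ holds a state $x_{i,t}$ and observes $\nabla f_i(x_{i,t})+\xi_{i,t}$. Let $\mathcal F_t$ be the history before the noises of round $t$ are drawn, and let $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Fix $L,R>0$, $\sigma,\zeta\ge0$ and $p\in(1,2]$.

\begin{assu}\label{a1}
For all $i$ and $t$, $\E_t\xi_{i,t}=0$ and $\E_t\|\xi_{i,t}\|^p\le\sigma^p$.
\end{assu}

\begin{assu}\label{a2}
Each $f_i$ is convex and $L$-smooth. The initial states are deterministic, and $f$ has a minimizer $x^*$ with $\|x_{i,1}-x^*\|\le R$ and $\|\nabla f_i(x^*)\|\le\zeta$ for all $i$.
\end{assu}

Communication is described by nonnegative matrices $W_t$. Fix an integer $B\ge1$ and $w\in(0,1/4]$.

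\begin{assu}\label{a3}
Each $W_t$ is $\mathcal F_t$-measurable, and along every sample path:\\
(a) the diagonal entries and all other nonzero entries of $W_t$ are at least $w$;\\
(b) $W_t$ is doubly stochastic;\\
(c) the union of the graphs of any $B$ consecutive matrices is strongly connected.
\end{assu}

The parameters $\zeta$ and $w$ are called $B^*$ and $\eta$ in \cite{ylw}. Two indices distinguish four classes of instances.
\begin{itemize}
\item We set $\chi=0$ for \emph{prescribed} graphs, where $\{W_t\}$ is deterministic. We set $\chi=1$ for \emph{state-dependent} graphs, where only Assumption \ref{a3} is required.
\item We set $K=N$ if $\xi_{1,t},\dots,\xi_{N,t}$ are required to be independent given $\mathcal F_t$. We set $K=1$ if their joint law is unrestricted.
\end{itemize}
Throughout,
\[
\tau=\frac{BN^2}{w}\ge16,\qquad \sigma_\tau=\sigma\tau^{-\frac{p-1}{p}}.
\]
For $t>s$ let $\Pi(t,s)=W_{t-1}\cdots W_s-J$, and let $\Pi(s,s)=I-J$. For $u\in\mathbb R^N$ let $V(u)=\sum_i(u_i-\bar u)^2$. We use the following result of Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis.

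\begin{lemma}[{\cite[Lemmas 1, 3 and 4]{noot}}]\label{l:noot}
Multiplication by a doubly stochastic matrix does not increase $V$. Suppose that $A_1,\dots,A_B$ satisfy (a) and (b) of Assumption \ref{a3}, and that the union of their graphs is strongly connected. If $u_{[1]}\ge\dots\ge u_{[N]}$ are the entries of $u\in\mathbb R^N$, then
\[
V(u)-V(A_B\cdots A_1u)\ge\frac w2\sum_{k=1}^{N-1}(u_{[k]}-u_{[k+1]})^2.
\]
\end{lemma}

The lower bounds use two graph sequences. Let $P=I-w\mathcal L$, where $\mathcal L$ is the Laplacian of the path $1-2-\dots-N$. The \emph{fixed path} has $W_t=P$ when $B$ divides $t$, and $W_t=I$ otherwise. For $d=1$, the \emph{sorted path} is defined in the same way after arranging the agents in increasing order of $x_{i,t}$, with ties broken by index. Both satisfy Assumption \ref{a3}.

\subsection{The Clipped Algorithm and Its Best Guarantee}
The algorithm of \cite{ylw} is
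\begin{equation}\label{alg}
g_{i,t}=\clip_{\lambda_t}\big(\nabla f_i(x_{i,t})+\xi_{i,t}\big),\qquad
x_{i,t+1}=\sum_{j=1}^N[W_t]_{ij}x_{j,t}-\eta_tg_{i,t},
\end{equation}
where $\clip_\lambda$ is the projection onto the ball of radius $\lambda$ about the origin. As in \cite{ylw}, the error is
\[
\Err_T=\frac1T\sum_{t=1}^T\big(f(\bar x_t)-f(x^*)\big).
\]
A schedule is \emph{admissible} if it is deterministic and
\[
\frac1{4L}\ge\eta_1\ge\eta_2\ge\dots>0,\qquad 0<\lambda_1\le\lambda_2\le\dots\le\infty.
\]
It may depend on $T$, on the confidence level and on every parameter of the class. Let $\mathcal E_{K,\chi}(T,\delta)$ be the infimum of all $\eps$ for which some admissible schedule gives $\PP(\Err_T\le\eps)\ge1-\delta$ on every instance of the class, in every dimension.

\begin{rem}
The schedules of \cite{ylw} are admissible, since their condition on the clipping level forces $\eta_1\le1/(2LN)$. The choice $\lambda_t=\infty$ gives unclipped distributed SGD, so our lower bounds apply to it too.
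\end{rem}

\section{Main Results}\label{sec3}
We begin with the network error. A perturbation at a single agent spreads out long before the network has mixed. The next lemma quantifies this by Nash's argument, whose use for Markov chains is developed in \cite{dsc,scz}.

\begin{lemma}\label{l:mix}
Under Assumption \ref{a3}, let $a_k=\big(\frac{\tau}{k+1}\big)^{1/4}e^{-k/(2\tau)}$. Along every sample path, for all $s\ge1$ and $k\ge0$,
\[
\|\Pi(s+k,s)\|\le2e^{-k/\tau},
\]
and every row and every column of $\Pi(s+k,s)$ has Euclidean norm at most $3a_k/\sqrt N$. Moreover, $\sum_ka_k\le C\tau$ and $\sum_ka_k^2\le C\tau$.
\end{lemma}

\textit{Proof:} See Appendix \ref{p:mix}.

Next, write $g_{i,t}=h_{i,t}+u_{i,t}+b_{i,t}$, where
\[
h_{i,t}=\nabla f_i(x_{i,t}),\qquad u_{i,t}=g_{i,t}-\E_tg_{i,t},\qquad b_{i,t}=\E_tg_{i,t}-h_{i,t}.
\]
The following estimates are standard; compare \cite{sadiev}.

\begin{lemma}\label{l:clip}
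Under Assumption \ref{a1},
\[
\|u_{i,t}\|\le2\lambda_t,\qquad \E_t\|u_{i,t}\|^p\le(2\sigma)^p,\qquad \E_t\|u_{i,t}\|^2\le4\sigma^p\lambda_t^{2-p}.
\]
If $\|h_{i,t}\|\le\lambda_t/2$, then also $\|b_{i,t}\|\le2\sigma^p\lambda_t^{1-p}$.
\end{lemma}

\textit{Proof:} The first bound is immediate. Since $\|g_{i,t}-\clip_{\lambda_t}(h_{i,t})\|\le\|\xi_{i,t}\|$, centering gives the second. The third follows from the first two. For the last, $\|b_{i,t}\|\le\E_t[\|\xi_{i,t}\|\mathbf 1\{\|\xi_{i,t}\|>\lambda_t/2\}]\le\sigma^p(\lambda_t/2)^{1-p}$.

We now choose the schedule. Let $\delta\in(0,1)$, $\ell=\log(8/\delta)$ and $\hat\zeta=\zeta+\chi\ell\sigma_\tau$. For $T\in\mathbb N\cup\{\infty\}$, let $\{H_t\}$ be nondecreasing with $H_1\ge\tau$ and $\sum_{t\le T}1/H_t\le1$. Set
\begin{equation}\label{sched}
\lambda_t=16(LR+\zeta)+\sigma\Big(\frac{KH_t}{\ell}\Big)^{\frac1p},\qquad
\eta_t=c_0\min\bigg\{\frac1{L\tau},\ \frac{KR}{\ell\lambda_t},\ \Big(\frac{R^2}{L\tau^2\hat\zeta^2H_t}\Big)^{\frac13}\bigg\}.
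\end{equation}
Here $c_0\in(0,1)$ is a sufficiently small absolute constant, and the last entry is omitted if $\hat\zeta=0$. This schedule is admissible.

Let $r_t=\bar x_t-x^*$. The part of the network error caused by the noise is, up to sign,
\[
y_t=\sum_{s<t}\eta_s\Pi(t,s+1)u_s.
\]
For state-dependent graphs, $\Pi(t,s+1)$ depends on $u_s$, so this is not a sum of martingale differences. We split the noise at a second level $\sigma\tau^{1/p}$, which appears only in the analysis. The part below this level is controlled through its variance. The part above it is controlled through its absolute value and Lemma \ref{l:mix}.

\begin{lemma}\label{l:noise}
Under Assumptions \ref{a1}--\ref{a3} and schedule (\ref{sched}), with probability at least $1-\delta$, for all finite $n\le T$,
\[
\Big|\sum_{t\le n}\eta_t\langle\bar u_t,r_t\rangle\mathbf 1\{\|r_t\|\le2R\}\Big|
+\sum_{t\le n}\eta_t^2\|\bar u_t\|^2+L\sum_{t\le n}\eta_t\|y_t\|_N^2\le Cc_0R^2,
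\]
where $C$ does not depend on $c_0$.
\end{lemma}

\textit{Proof:} See Appendix \ref{p:noise}.

\begin{thm}\label{t:upper}
Under Assumptions \ref{a1}--\ref{a3}, in each of the four classes, algorithm (\ref{alg}) with schedule (\ref{sched}) satisfies, with probability at least $1-\delta$,
\[
\Err_n\le\min\Big\{2LR^2,\ \frac{4R^2}{n\eta_n}\Big\}\qquad\text{for all finite } n\le T.
\]
\end{thm}

\textit{Proof:} See Appendix \ref{p:upper}.

We turn to lower bounds. Define
\[
\eps_1=\frac{LR^2\tau}{T},\qquad
\eps_2=\frac{\sigma R}{(KT)^{\frac{p-1}{p}}},\qquad
\eps_3=\Big(\frac{\sqrt L\zeta\tau R^2}{T}\Big)^{\frac23},\qquad
\eps_4=\Big(\frac{\sqrt L\sigma_\tau\tau R^2}{T}\Big)^{\frac23}.
\]
The first two terms come from slow mixing and from the classical construction with rare informative gradients \cite{ny}.

\begin{lemma}\label{l:easy}
For every $T\ge1$, every admissible schedule, each $K\in\{1,N\}$ and each $j\in\{1,2\}$, there is a one-dimensional instance on the fixed path with $\PP(\Err_T\ge c\min\{LR^2,\eps_j\})\ge1/2$.
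\end{lemma}

\textit{Proof:} See Appendix \ref{p:easy}.

The other two terms come from one construction, in which noise on the sorted path plays the role of heterogeneity on the fixed path. For $\nu\ge0$, put
\[
\eps(\nu)=\min\bigg\{LR^2,\ \frac{\nu^2}{L},\ \Big(\frac{\sqrt L\nu\tau R^2}{T}\Big)^{\frac23}\bigg\}.
\]

\begin{thm}\label{t:lower}
For every $T\ge3$ and every admissible schedule, there are one-dimensional instances satisfying Assumptions \ref{a1}--\ref{a3}, with a common initial state, as follows.\\
(a) On the fixed path and without noise, $\Err_T\ge c\,\eps(\zeta/8)$.\\
(b) If $N\ge N_0:=2^{35}$, then on the sorted path, with identical local functions and independent noises, $\PP(\Err_T\ge c\,\eps(\sigma_\tau))\ge1/4$.
\end{thm}

\textit{Proof:} See Section \ref{sec4} and Appendix \ref{p:lower}.

Our main result follows. It holds for every $N\ge2$. Let
\[
\mathcal R_{K,\chi}(T)=\min\{LR^2,\ \eps_1+\eps_2+\eps_3+\chi\eps_4\}.
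\]

\begin{thm}\label{t:main}
Under Assumptions \ref{a1}--\ref{a3}, for all $T\ge1$, $\delta\in(0,1/4)$, $K\in\{1,N\}$ and $\chi\in\{0,1\}$,
\[
c\,\mathcal R_{K,\chi}(T)\le\mathcal E_{K,\chi}(T,\delta)\le C\log(8/\delta)\,\mathcal R_{K,\chi}(T).
\]
\end{thm}

\textit{Proof:} See Appendix \ref{p:main}.

The lower bound allows the schedule to know $T$. This knowledge is worth at most a logarithmic factor.

\begin{corollary}\label{c:any}
Under Assumptions \ref{a1}--\ref{a3}, use (\ref{sched}) with $H_t=\tau+2t(1+\log t)^2$. With probability at least $1-\delta$,
\[
\Err_T\le C\log(8/\delta)\,(1+\log T)^{2/p}\,\mathcal R_{K,\chi}(T)\qquad\text{for all } T\ge1.
\]
\end{corollary}

\textit{Proof:} We have $\sum_{t\ge1}1/H_t\le1$, so Theorem \ref{t:upper} applies with an infinite horizon. For $T\le\tau$, $\mathcal R_{K,\chi}(T)=LR^2$. For $T>\tau$, use (\ref{plug}) below with $\Gamma=3(1+\log T)^2$.

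\begin{rem}
With $K=1$, Corollary \ref{c:any} needs no independence across agents and applies in the setting of \cite{ylw}. The leading term is $\widetilde{\mathcal O}(\sigma RT^{-(p-1)/p})$, with no network factor. It is pointed out in \cite{ylw} that the consensus errors are an obstacle to this rate. Indeed, for $\sigma>0$ the product $\eta_t\lambda_t$ does not tend to zero here, so the pathwise bound on these errors does not vanish. Our proof needs only a weighted sum of their squares to be small.
\end{rem}

\begin{corollary}\label{c:crit}
Let $K=N$ and $\zeta=0$. Fix $L,R,\sigma>0$, $B$, $w$, $p$ and $\delta\in(0,1/4)$, and let $N\to\infty$. Then
\[
\sup_{T\ge1}\frac{\mathcal E_{N,1}(T,\delta)}{\mathcal E_{N,0}(T,\delta)}=\Theta\Big(N^{\frac{(p-1)(3p-4)_+}{3p}}\Big).
\]
For horizons $T=T(N)$, linear speedup $\mathcal E_{N,\chi}(T,\delta)=\mathcal O((NT)^{-(p-1)/p})$ holds if and only if
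\[
T=\begin{cases}
\Omega(N^{3p-1}), & \text{if $\chi=0$ or $p\le4/3$},\\[2pt]
\Omega\big(N^{\frac{3p+1}{3-p}}\big), & \text{if $\chi=1$ and $p>4/3$}.
\end{cases}
\]
\end{corollary}

\textit{Proof:} Here $\tau=\Theta(N^2)$. Up to fixed factors,
\[
\Big(\frac{\eps_1}{\eps_2}\Big)^{p}=\frac{N^{3p-1}}{T},\qquad
\Big(\frac{\eps_4}{\eps_2}\Big)^{3p}=\frac{N^{3p+1}}{T^{3-p}}.
\]
Also $\eps_2\to0$, and $3p+1-(3p-1)(3-p)=(p-1)(3p-4)$. With Theorem \ref{t:main}, this proves the second claim. The ratio $\eps_4/\eps_1$ increases with $T$, and $\eps_4/\eps_2$ decreases. So $\eps_4/\max\{\eps_1,\eps_2\}$ is largest at $T=\Theta(N^{3p-1})$, where it is of order $N^{(p-1)(3p-4)/(3p)}$. At this horizon all terms tend to zero, so the cap $LR^2$ is inactive. The first claim follows.

\begin{rem}
For $p=3/2$ the two horizons are $N^{7/2}$ and $N^{11/3}$. For $p=2$ they are $N^5$ and $N^7$. In the latter case, $\eps_1+\eps_2+\eps_3+\eps_4$ has the form of the convex bound in \cite{koloskova}, which assumes only a contraction rate for the weights. Within Assumption \ref{a3}, and with $\tau=BN^2/w$, its term $\eps_4$ can be dropped for prescribed graphs and cannot be dropped for state-dependent ones.
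\end{rem}

\section{Examples}\label{sec4}
In this section, we construct the instances of Theorem \ref{t:lower}. They are analyzed exactly, and no simulation is used. Let
\[
\phi_k=-\cos\frac{\pi(k-1/2)}{N},\qquad \mu=1-2w\Big(1-\cos\frac\pi N\Big),\qquad k'=N+1-k.
\]
The sequence $\phi_k$ is increasing, $|\phi_k|\le1$, and $\phi_{k'}=-\phi_k$. Moreover,
\begin{equation}\label{phi}
P\phi=\mu\phi,\qquad \frac1N\sum_k\phi_k^2=\frac12,\qquad \frac1N\sum_k(\phi_k)_+\ge\frac14,\qquad \mu\ge\frac12,\qquad \mu^{1/B}\ge e^{-20/\tau}.
\end{equation}
The third relation uses $|\phi_k|\ge\phi_k^2$. The last uses $-\log\mu\le2(1-\mu)\le2\pi^2w/N^2$.

For $\theta>0$, define $F_\theta$ by $F_\theta(0)=0$ and $F_\theta'(x)=\min\{\theta,Lx\}$. It is convex, $L$-smooth and minimized at $0$. With $x_\theta=\theta/L$,
\begin{equation}\label{wall}
F_\theta'(x)=\theta-L(x_\theta-x)_+,\qquad F_\theta(x)\ge\theta(x-x_\theta)_+.
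\end{equation}
If the agents disagree, those to the left of $x_\theta$ can push the average to the right, from where it returns slowly. The use of asymmetric curvature to turn disagreement into bias is taken from lower bounds for Local SGD \cite{woodworth,glasgow}.

Fix $T\ge3$ and an admissible schedule. According to the part of Theorem \ref{t:lower}, set
\[
\text{(a)}\quad \nu=\zeta/8,\quad \Lambda=\nu;\qquad\qquad \text{(b)}\quad \nu=\sigma_\tau,\quad \Lambda=\nu\tau.
\]
We may assume $\nu>0$. Write $\eps=\eps(\nu)$ and $n=\lfloor T/3\rfloor\ge T/5$. Let $t_0$ be the first $t\le n$ with $\lambda_t\ge2\Lambda$, and let
\[
S=\sum_{t=t_0}^{t_0+n-1}\eta_t.
\]
If there is no such $t$, put $t_0=n+1$ and $S=0$. In both examples $f=F_\theta$, and all noise variables are independent.

\textbf{Example 1} (used if $S\le R^2/\eps$). Let $\theta=\eps/(64R)$, and start every agent at $R$.

In case (a), let $f_i(x)=F_\theta(x)+d_ix$. Here $d_i=-4\nu$ for $\lceil N/2\rceil$ agents, and $d_i=4\nu\lceil N/2\rceil/\lfloor N/2\rfloor\le\zeta$ for the others.

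In case (b), let $f_i=F_\theta$, $\alpha=\nu/64$ and $q=1/(512\tau)$. For $t<t_0$, let $\xi_{i,t}=2\alpha(Y_{i,t}/q-1)$, where $Y_{i,t}$ is Bernoulli with mean $q$. There is no noise afterwards. Since
\begin{equation}\label{bern}
\E|Y_{i,t}/q-1|^p\le2q^{1-p},
\end{equation}
we have $\E|\xi_{i,t}|^p\le16^{p-2}\nu^p\tau^{p-1}\le\sigma^p$.

In this example, the clipping bias prevents progress before $t_0$, and the later steps are too short.

\textbf{Example 2} (used if $S>R^2/\eps$). Now $S\ge1/L$. Let
\[
c_1=2^{-16},\qquad Q=1+\frac{T}{\tau LS},\qquad \theta=\frac{c_1\nu}{Q},\qquad
I_0=\Big\{t_0\le t<t_0+n:\ \eta_t\ge\frac{S}{2n}\Big\},
\]
and start every agent at the minimizer $0$. Put $q_t=1/\tau+\eta_t/S$, which is less than $1/2$.

In case (a), let $f_i(x)=F_\theta(x)-\nu\phi_ix$.

In case (b), let $f_i=F_\theta$. For $t\in I_0$, let $\xi_{i,t}=\pm\nu/q_t$ with probability $q_t/2$ each, and $\xi_{i,t}=0$ otherwise. There is no noise outside $I_0$. Then $|\xi_{i,t}|\le\Lambda$ and $\E|\xi_{i,t}|^p\le\nu\Lambda^{p-1}=\sigma^p$.

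The noise in this example is symmetric. However, the sorted path places agents that have jumped up near one end, and agents that have jumped down near the other. The slowest mode of the path is thus driven by $\E|\xi_{i,t}|=\nu$, just as it is driven by the local linear terms in case (a).

\section{Conclusion}\label{sec5}
We have determined, up to constants at fixed confidence, the worst-case time-averaged error of distributed clipped SGD with admissible schedules on smooth convex problems over $B$-strongly connected graphs. State-dependent links add $\sigma\tau^{-(p-1)/p}$ to the heterogeneity. In large networks with independent noises and a common minimizer, this matters exactly when $p>4/3$.

The lower bounds concern algorithm (\ref{alg}). They do not cover gradient tracking, acceleration or adaptive step sizes. It would be interesting to know whether those methods also have a critical tail index. The sharp dependence on $\delta$ is also left open.

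\section{Appendix}
\subsection{Proof of Lemma \ref{l:mix}}\label{p:mix}
Let $\mathcal D(u)=\sum_{k<N}(u_{[k]}-u_{[k+1]})^2$. By the Cauchy--Schwarz inequality,
\[
V(u)\le\frac N4(u_{[1]}-u_{[N]})^2\le\frac{N^2}4\mathcal D(u).
\]
By Lemma \ref{l:noot}, any $B$ consecutive steps multiply $V$ by at most $1-2w/N^2$. Hence any $k$ steps multiply it by at most $e^{1/8}e^{-2k/\tau}$. This proves the first claim.

Now let $u$ be a probability vector with $V=V(u)>0$. Then $V<1$ and $u_{[1]}\ge\sum_iu_i^2=V+1/N$. Put $m=\min\{N,\lceil2/V\rceil\}$. Since $u_{[m]}\le1/m\le\max\{1/N,V/2\}$, we have $u_{[1]}-u_{[m]}\ge V/2$. Therefore
\[
\mathcal D(u)\ge\frac{(V/2)^2}{m-1}\ge\frac{V^3}8.
\]
So $B$ steps reduce $V$ to at most $V(1-wV^2/16)$, and they increase $V^{-2}$ by at least $w/8$. Doubly stochastic matrices preserve probability vectors. Starting from a coordinate vector, after $j$ steps we have $V=0$ or
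\[
V^{-2}\ge1+\frac w8\Big\lfloor\frac jB\Big\rfloor\ge\frac{(j+1)N^2}{8\tau}.
\]
Take $j=\lfloor k/2\rfloor$, and apply the exponential estimate to the remaining steps. After $k$ steps, $V\le4e^{1/8}a_k^2/N\le9a_k^2/N$. This bounds the columns.

For the rows, apply the same argument to the transposed matrices in reverse order, which also satisfy the hypotheses of Lemma \ref{l:noot}. The bounds on the two sums follow by comparison with integrals.

\subsection{Proof of Lemma \ref{l:noise}}\label{p:noise}
In this subsection and the next, $C$ does not depend on $c_0$. We need Pinelis's inequality \cite{pinelis} in a form that allows a predictable contraction before each increment. His proof gives this form, and we include it.

\begin{lemma}\label{l:pin}
Let $X_0=0$ and $X_k=X_k'+d_k$ be adapted to a filtration $\{\mathcal G_k\}$, with values in a separable Hilbert space. Suppose that $X_k'$ is $\mathcal G_{k-1}$-measurable and $\|X_k'\|\le\|X_{k-1}\|$. Suppose also that $\E[d_k|\mathcal G_{k-1}]=0$, $\|d_k\|\le D$ and $\E[\|d_k\|^2|\mathcal G_{k-1}]\le v_k$, for constants with $\sum_kv_k\le v$. Then
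\[
\PP\Big(\sup_k\|X_k\|\ge r\Big)\le2\exp\Big(\frac{v}{D^2}-\frac rD\Big).
\]
\end{lemma}

\textit{Proof:} Rescale so that $D=1$. The Hessian of $x\mapsto\cosh\|x\|$ is at most $(\cosh\|x\|)I$. Also, $\cosh\|x+sd\|\le e^s\cosh\|x\|$ for $\|d\|\le1$ and $s\ge0$. Since $\int_0^1(1-s)e^sds\le1$, Taylor's formula gives
\[
\E[\cosh\|X_k\|\,|\,\mathcal G_{k-1}]\le(1+v_k)\cosh\|X_k'\|\le e^{v_k}\cosh\|X_{k-1}\|.
\]
The maximal inequality for nonnegative supermartingales completes the proof.

\medskip
\textit{Proof of Lemma \ref{l:noise}:} We may assume $\sigma>0$. Schedule (\ref{sched}) satisfies
\begin{equation}\label{cond}
\eta_tL\tau\le c_0,\qquad \eta_t\lambda_t\le\frac{c_0KR}{\ell},\qquad
\sum_{t\le T}\eta_t\sigma^p\lambda_t^{1-p}\le c_0R,\qquad
L\tau^2\hat\zeta^2\eta_t^3\le\frac{c_0^3R^2}{H_t}.
\end{equation}
The third inequality follows from the second and from $\sigma^p\lambda_t^{-p}\le\ell/(KH_t)$. For nonnegative $\kappa_k$ and $v_s$, the Cauchy--Schwarz inequality and the monotonicity of $\eta_t$ give
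\begin{equation}\label{young}
\sum_{t\le n}\eta_t\Big(\sum_{s<t}\kappa_{t-1-s}\eta_sv_s\Big)^2\le\Big(\sum_k\kappa_k\Big)^2\sum_{s\le n}\eta_s^3v_s^2.
\end{equation}

\textit{Step 1: a common estimate.} Let $\psi_{i,s}$ take values in a separable Hilbert space and be determined by $\mathcal F_s$ and $\xi_{i,s}$. Suppose that
\[
\E_s\psi_{i,s}=0,\qquad \|\psi_{i,s}\|\le4\lambda_s,\qquad \E_s\|\psi_{i,s}\|^2\le4\sigma^p\lambda_s^{2-p}.
\]
Then, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{star}
\sup_{n\le T}\Big\|\frac1N\sum_{s\le n}\sum_i\eta_s\psi_{i,s}\Big\|\le5c_0R.
\end{equation}
To see this, use one increment per round if $K=1$. If $K=N$, reveal the agents' noises one at a time and use one increment per agent and round. By (\ref{cond}), the increments are bounded by $D=4c_0R/\ell$. Their conditional variances sum to at most $\frac4K\sum_s\eta_s^2\sigma^p\lambda_s^{2-p}\le4c_0^2R^2/\ell$. Lemma \ref{l:pin} gives (\ref{star}).

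For the first term of Lemma \ref{l:noise}, take $\psi_{i,s}=\langle u_{i,s},r_s\rangle\mathbf 1\{\|r_s\|\le2R\}/(2R)$. For the second, take the element of $\ell^2(\mathbb N;\mathbb R^d)$ with $u_{i,s}$ in position $s$ and zeros elsewhere. By Lemma \ref{l:clip} and (\ref{star}), these two terms are at most $10c_0R^2$ and $25c_0^2R^2$.

\textit{Step 2: the third term for $\chi=0$.} Equip sequences $(v_t)_{t\le T}$ in $(\mathbb R^d)^N$ with the squared norm $L\sum_t\eta_t\|v_t\|_N^2$. Let $e_i$ be the $i$-th coordinate vector, and define
\[
\psi_{i,s}(t)=N\big(\Pi(t,s+1)e_i\big)\otimes u_{i,s}\quad\text{for } t>s,\qquad \psi_{i,s}(t)=0\quad\text{for } t\le s.
\]
The matrices are deterministic, so $\psi_{i,s}$ is a fixed linear function of $u_{i,s}$. By Lemma \ref{l:mix}, for small $c_0$,
\begin{equation}\label{kernel}
\|\psi_{i,s}\|^2\le9L\eta_1\Big(\sum_ka_k^2\Big)\|u_{i,s}\|^2\le\|u_{i,s}\|^2.
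\end{equation}
The $n$-th sum in (\ref{star}) equals $y_t$ in each position $t\le n$. So the third term is at most $25c_0^2R^2$.

\textit{Step 3: large noise for $\chi=1$.} Let $\Lambda=\sigma\tau^{1/p}=\tau\sigma_\tau$. Write $u_{i,s}=u_{i,s}'+u_{i,s}''$, where the two parts are the conditionally centered versions of $u_{i,s}\mathbf 1\{\|u_{i,s}\|\le\Lambda\}$ and $u_{i,s}\mathbf 1\{\|u_{i,s}\|>\Lambda\}$. Split $y_t=y_t'+y_t''$ accordingly. By Lemma \ref{l:clip}, $m_{i,s}=\|u_{i,s}''\|$ satisfies
\[
m_{i,s}\le4\lambda_s,\qquad \E_sm_{i,s}\le8\sigma^p\Lambda^{1-p}=8\sigma_\tau,\qquad \E_sm_{i,s}^2\le4\sigma^p\lambda_s^{2-p}.
\]
The column bound in Lemma \ref{l:mix} holds along every path. By the triangle inequality,
\[
\|y_t''\|_N\le24\sigma_\tau\sum_{s<t}a_{t-1-s}\eta_s+\frac1N\sum_{s<t}\sum_i3a_{t-1-s}\eta_s(m_{i,s}-\E_sm_{i,s}).
\]
The coefficients on the right are now deterministic. Measure scalar sequences in the squared norm $L\sum_t\eta_tv_t^2$. By (\ref{young}) and (\ref{cond}), the first sum contributes at most $Cc_0^3R^2$. For the second, take $\psi_{i,s}(t)=3a_{t-1-s}(m_{i,s}-\E_sm_{i,s})$ for $t>s$, and zero otherwise. As in (\ref{kernel}), $\|\psi_{i,s}\|\le|m_{i,s}-\E_sm_{i,s}|$, so (\ref{star}) applies. Thus $L\sum_t\eta_t\|y_t''\|_N^2\le Cc_0^2R^2$ with probability at least $1-2e^{-\ell}$.

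\textit{Step 4: small noise for $\chi=1$.} We have $\|u_{i,s}'\|\le2\Lambda$ and $\E_s\|u_{i,s}'\|^2\le4\sigma^p\Lambda^{2-p}=4\Lambda^2/\tau$. Divide the rounds $t\le T$ into blocks beginning at $s_j=1+j\lceil\tau\rceil$, $j\ge0$. Let $y_t^j$ be the contribution to $y_t'$ of the noise in block $j$. Within that block,
\[
y_{t+1}^j=W_ty_t^j+\eta_t(I-J)u_t',\qquad y_{s_j}^j=0.
\]
Each $W_t$ is an $\mathcal F_t$-measurable contraction for $\|\cdot\|_N$. So Lemma \ref{l:pin} applies with $D=2\Lambda\eta_{s_j}$ and $v=2D^2$. After the block, the norm does not increase. Hence $Z_j=\sup_t\|y_t^j\|_N/(2\Lambda\eta_{s_j})$ satisfies $\PP(Z_j\ge r)\le2e^{2-r}$. In particular, $(\E Z_j^{2\ell})^{1/\ell}\le C\ell^2$.

For $t$ in block $k\ge j$, Lemma \ref{l:mix} gives $\|y_t^j\|_N\le Ce^{-(k-j)}\Lambda\eta_{s_j}Z_j$. The argument for (\ref{young}) yields
\[
L\sum_t\eta_t\|y_t'\|_N^2\le CL\Lambda^2\lceil\tau\rceil\sum_j\eta_{s_j}^3Z_j^2.
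\]
Apply Minkowski's inequality in $L^\ell$, then Markov's inequality, then (\ref{cond}). With probability at least $1-e^{-\ell}$, the right side is at most
\[
CL\tau^2(\ell\sigma_\tau)^2\lceil\tau\rceil\sum_j\eta_{s_j}^3
\le Cc_0^3R^2\sum_j\frac{\lceil\tau\rceil}{H_{s_j}}
\le Cc_0^3R^2\Big(\frac{\lceil\tau\rceil}{H_1}+\sum_{t\le T}\frac1{H_t}\Big)\le Cc_0^3R^2.
\]
For either value of $\chi$, the total failure probability is at most $7e^{-\ell}\le\delta$.

\subsection{Proof of Theorem \ref{t:upper}}\label{p:upper}
Work on the event of Lemma \ref{l:noise}. Let $z_{i,t}=x_{i,t}-\bar x_t$ and $\Delta_t=f(\bar x_t)-f(x^*)$. Suppose that $\|r_t\|\le2R$ for all $t\le n$, which holds for $n=1$. We show that
\begin{equation}\label{ind}
\|r_{n+1}\|^2+\mathcal S\le4R^2,\qquad\text{where }\ \mathcal S=\sum_{t\le n}\eta_t\Delta_t.
\end{equation}
By (\ref{alg}),
\begin{equation}\label{z}
z_t=\Pi(t,1)(x_{i,1}-x^*)_{i\in[N]}-\sum_{s<t}\eta_s\Pi(t,s+1)g_s.
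\end{equation}
By Lemma \ref{l:mix}, each row of $\Pi(s+k,s)$ has $\ell^1$ norm at most $\min\{2,3a_k\}$. Hence $\|z_{i,t}\|\le2R+C\tau\eta_1\lambda_t$. For $t\le n$ and small $c_0$,
\[
\|h_{i,t}\|\le\zeta+L\|r_t\|+L\|z_{i,t}\|\le\zeta+4LR+Cc_0\lambda_t\le\lambda_t/2.
\]
Lemma \ref{l:clip} and (\ref{cond}) now give
\begin{equation}\label{bias}
\sum_{t\le n}\eta_t\|b_t\|_N\le2c_0R.
\end{equation}
Smoothness and convexity imply $\frac1N\sum_i\|\nabla f_i(\bar x_t)-\nabla f_i(x^*)\|^2\le2L\Delta_t$. Therefore
\begin{equation}\label{h}
\|h_t\|_N^2\le3(L^2\|z_t\|_N^2+2L\Delta_t+\zeta^2),\qquad
\|\bar h_t\|^2\le2L^2\|z_t\|_N^2+4L\Delta_t.
\end{equation}

Let $\mathcal Z=L\sum_{t\le n}\eta_t\|z_t\|_N^2$. Substituting $g=h+b+u$ splits (\ref{z}) into four parts, whose contributions to $\mathcal Z$ are bounded as follows.
\begin{itemize}
\item The initial states contribute at most $CL\eta_1\tau R^2\le Cc_0R^2$.
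\item By (\ref{young}), (\ref{h}) and (\ref{cond}), the gradients contribute at most
\[
CL\tau^2\sum_{s\le n}\eta_s^3\|h_s\|_N^2\le Cc_0^2(\mathcal Z+\mathcal S+R^2).
\]
\item By Minkowski's inequality and (\ref{bias}), the biases contribute at most
\[
CL\eta_1\tau\Big(\sum_{s\le n}\eta_s\|b_s\|_N\Big)^2\le Cc_0^3R^2.
\]
\item By Lemma \ref{l:noise}, the centered noise contributes at most $Cc_0R^2$.
\end{itemize}
For small $c_0$, it follows that $\mathcal Z\le Cc_0(R^2+\mathcal S)$.

As in \cite{ylw}, smoothness and convexity also give $\langle\bar h_t,r_t\rangle\ge\Delta_t-\frac L2\|z_t\|_N^2$. Expand the square of $r_{t+1}=r_t-\eta_t\bar g_t$, and use (\ref{h}) together with $\eta_tL\le1/24$. This gives
\[
\|r_{t+1}\|^2\le\|r_t\|^2-\tfrac32\eta_t\Delta_t+2L\eta_t\|z_t\|_N^2-2\eta_t\langle\bar u_t+\bar b_t,r_t\rangle+3\eta_t^2(\|\bar u_t\|^2+\|\bar b_t\|^2).
\]
Sum over $t\le n$, and use Lemma \ref{l:noise}, (\ref{bias}) and the bound on $\mathcal Z$:
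\[
\|r_{n+1}\|^2+\tfrac32\mathcal S\le R^2+Cc_0(R^2+\mathcal S).
\]
For small $c_0$ this implies (\ref{ind}), and the induction continues. The theorem follows from $n\eta_n\Err_n\le\mathcal S$ and $\Delta_t\le\frac L2\|r_t\|^2$.

\subsection{Proof of Lemma \ref{l:easy}}\label{p:easy}
Let $\mu_t=\mu$ if $B$ divides $t$, and $\mu_t=1$ otherwise. Start every agent at $R$.

For $j=1$, use no noise. Let $f_i(x)=Lx^2/2$ if $\phi_i\le0$, and $f_i=0$ otherwise. Then $x^*=0$ and $f(x)\ge Lx^2/4$. The states stay nonnegative, because $[W_t]_{ii}\ge1/2\ge\eta_tL$. The vector $\phi_+$ is supported on agents with zero gradient, and $P\phi_+\ge(P\phi)_+=\mu\phi_+$. Since $P$ is symmetric, $\phi_+^\top x_{t+1}\ge\mu_t\phi_+^\top x_t$. By (\ref{phi}),
\[
\bar x_t\ge\frac1N\phi_+^\top x_t\ge\frac R4e^{-20(t-1)/\tau}.
\]
Summing over $t\le\min\{T,\lceil\tau\rceil\}$ gives $\Err_T\ge cLR^2\min\{1,\tau/T\}$.

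For $j=2$, we may assume $\sigma>0$. Let $f_i=F_\theta$, where
\[
\theta=\min\Big\{\frac{LR}2,\ \frac\sigma4(KT)^{-\frac{p-1}p}\Big\}.
\]
Let $\xi_{i,t}=\theta(Y_{i,t}/q-1)$, where $Y_{i,t}$ is Bernoulli with mean $q=1/(2KT)$. These variables are independent over time. They are independent across agents if $K=N$, and common to all agents if $K=1$. By (\ref{bern}), Assumption \ref{a1} holds. With probability at least $1/2$, $Y_{i,t}=0$ for all $i$ and all $t\le T$. In that case every observed gradient is zero and no agent moves. So $\Err_T=F_\theta(R)\ge\theta R/2$.

\subsection{Proof of Theorem \ref{t:lower}}\label{p:lower}
\textit{Analysis of Example 1.} Since $\eps\le\min\{LR^2,\nu^2/L\}\le\nu R$, we have
\[
\theta\le\nu/64,\qquad x_\theta\le R/64,\qquad \theta S\le R/64.
\]
We claim that
\begin{equation}\label{slow}
\sum_{t\le n}\bar x_t\ge n(R-\theta S),
\end{equation}
surely in case (a) and with probability at least $1/2$ in case (b).

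In case (a), $g_{i,t}\le\clip_{\lambda_t}(\theta+d_i)$. If $\theta-4\nu\le-\lambda_t$, then at least half of the agents have $g_{i,t}=-\lambda_t$, and so $\bar g_t\le0$. This applies to every $t<t_0$. If $\theta-4\nu>-\lambda_t$, then $g_{i,t}\le\theta+d_i$ for all $i$, and so $\bar g_t\le\theta$. This proves (\ref{slow}).

In case (b), $g_{i,t}\le\theta$ for $t\ge t_0$. For $t<t_0$, put $\alpha_t=\min\{\alpha,\lambda_t\}$. Since $\theta\le\alpha$ and $\lambda_t\le128\tau\alpha_t$,
\[
g_{i,t}\le-\alpha_t+129\tau\alpha_tY_{i,t}.
\]
Thus $\sum_{t\le n}\bar x_t\ge n(R-\theta S)+A_0-A_1$, where
\[
A_0=\sum_{t\le n}\ \sum_{s<\min\{t,t_0\}}\eta_s\alpha_s,\qquad
A_1=129\tau\sum_{t\le n}\ \sum_{s<\min\{t,t_0\}}\eta_s\alpha_s\bar Y_s.
\]
We have $A_1\ge0$ and $\E A_1=\frac{129}{512}A_0$. So Markov's inequality proves (\ref{slow}).

By (\ref{wall}) and (\ref{slow}), $\Err_T\ge\theta Rn/(2T)\ge\eps/640$.

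\medskip
\textit{Analysis of Example 2.} Since $S>R^2/\eps$ and $\eps^3\le L\nu^2\tau^2R^4/T^2$,
\[
\frac{\theta^2}L\ge\frac{c_1^2}4\min\Big\{\frac{\nu^2}L,\ \frac{L\nu^2\tau^2S^2}{T^2}\Big\}\ge\frac{c_1^2}4\eps.
\]
It therefore suffices to prove $\Err_T\ge\theta^2/(5L)$. By monotonicity, $I_0$ is an interval beginning at $t_0$. Its total step size $S_0=\sum_{t\in I_0}\eta_t$ lies in $[S/2,S]$. Since $S\ge1/L$ and $2n\le T$,
\begin{equation}\label{q}
\eta_t\le S/4,\qquad q_t\le Q\eta_tL\qquad\text{for } t\in I_0.
\end{equation}

\textit{Step 1: clipping is inactive from $t_0$ on.} Every observed gradient has the form $F_\theta'(x_{i,t})+v_{i,t}$ with $|v_{i,t}|\le\Lambda$. Write the update as
\begin{equation}\label{mono}
x_{i,t+1}=\big[(W_t-\tfrac12I)x_t\big]_i+\Psi_{i,t}(x_{i,t}),\qquad
\Psi_{i,t}(x)=\frac x2-\eta_t\clip_{\lambda_t}\big(F_\theta'(x)+v_{i,t}\big).
\end{equation}
The matrix $W_t-\frac12I$ is nonnegative, with row sums $1/2$. Each $\Psi_{i,t}$ is nondecreasing, and $\Psi_{i,t}(-\Lambda/L)\ge-\Lambda/(2L)$. By induction, all states are at least $-\Lambda/L$. Hence $|F_\theta'(x_{i,t})+v_{i,t}|\le2\Lambda\le\lambda_t$ for $t\ge t_0$.

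\textit{Step 2: the states at $t_0$.} In case (b), all states equal $0$ at time $t_0$. In case (a), we show that the states always lie in the convex cone
\[
\mathcal K=\{x\in\mathbb R^N:\ x_1\le\dots\le x_N,\ \ x_k+x_{k'}\ge0\text{ for all }k\}.
\]
The matrix $P-\frac12I$ is nonnegative and commutes with the reflection $k\mapsto k'$. It maps the differences $D_k=x_{k+1}-x_k$ to $(\frac12-2w)D_k+wD_{k-1}+wD_{k+1}$, where $D_0=D_N=0$. So it preserves $\mathcal K$, as does $\frac12I$.

Since $v_{k,t}=-\nu\phi_k$, the value $\Psi_{k,t}(x)$ is nondecreasing in both $k$ and $x$. Moreover, $\Psi_{k,t}(x)+\Psi_{k',t}(-x)\ge0$, because $F_\theta'(x)+F_\theta'(-x)\le0$ and clipping is odd and nondecreasing. So the second term of (\ref{mono}) preserves $\mathcal K$ too.

In both cases, therefore, $\bar x_{t_0}\ge0$, and the path always lists the agents in increasing order of their states.

\textit{Step 3: the average.} Let $x_{(1),t}\le\dots\le x_{(N),t}$ be the ordered states, and define
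\[
X_t=\bar x_t-x_\theta,\qquad U_t=\frac1N\sum_i(x_\theta-x_{i,t})_+,\qquad G_t=\frac1N\sum_k\phi_kx_{(k),t}.
\]
Since $\phi$ is increasing, sums to zero and has entries in $[-1,1]$,
\begin{equation}\label{GX}
0\le G_t\le\frac1N\sum_i|x_{i,t}-x_\theta|=X_t+2U_t.
\end{equation}
By Step 1 and (\ref{wall}), for $t\ge t_0$,
\[
X_{t+1}=X_t-\eta_t\theta+\eta_tLU_t-\eta_t\bar\xi_t.
\]
Put
\[
M_t=-\sum_{s<t}\eta_s\bar\xi_s,\qquad A=\bar x_{t_0}+\sum_{t\in I_0}\eta_tLU_t.
\]
The steps in $[t_0,t_0+2n)$ sum to at most $2S$, and $x_\theta\le\theta S$. Hence
\begin{align}
X_t&\le A+M_t &&\text{for } t\in I_0,\label{Xup}\\
X_t&\ge A-3\theta S+M_{t_0+n} &&\text{for } t_0+n\le t<t_0+2n.\label{Xlow}
\end{align}
All these times are at most $T$.

\textit{Step 4: the disagreement.} We claim that, for $t\in I_0$,
\begin{equation}\label{G}
G_{t+1}\ge(1-2q_t)\mu_tG_t-\eta_tLU_t+\frac{\eta_t\nu}4+\omega_t,
\end{equation}
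where $\mu_t$ is as in Appendix \ref{p:easy}, $\E_t\omega_t=0$ and $\E_t\omega_t^2\le\eta_t\nu^2S/N$. Label the agents by their rank at time $t$, and let $\tilde x_k=[W_tx_t]_k-\eta_tF_\theta'(x_{k,t})$. By (\ref{phi}) and (\ref{wall}),
\begin{equation}\label{pre}
\frac1N\sum_k\phi_k\tilde x_k\ge\mu_tG_t-\eta_tLU_t.
\end{equation}

In case (a), the new states are $\tilde x_k+\eta_t\nu\phi_k$. So (\ref{G}) holds with $\omega_t=0$.

In case (b), the new states are $\tilde x_k-\eta_t\xi_{k,t}$. Relabeling does not change the conditional law of the noise. For each $k$ with $\phi_k>0$, assign the weight $\phi_k$ to the larger of the new states of $k$ and $k'$, and the weight $-\phi_k$ to the smaller. By the rearrangement inequality,
\[
G_{t+1}\ge\widetilde G_t:=\frac1N\sum_{k:\,\phi_k>0}\phi_k\,|\tilde x_k-\tilde x_{k'}+Z_k|,\qquad Z_k=\eta_t(\xi_{k',t}-\xi_{k,t}).
\]
Given $\mathcal F_t$, the $Z_k$ are independent and symmetric, and each vanishes with probability at least $1-2q_t$. Jensen's inequality gives $\E_t|Z_k|\ge\eta_t\nu$. For every real $x$, symmetry therefore gives
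\[
\E_t|x+Z_k|=\E_t\max\{|x|,|Z_k|\}\ge(1-2q_t)|x|+\eta_t\nu.
\]
Together with (\ref{phi}) and (\ref{pre}), this proves (\ref{G}) with $\omega_t=\widetilde G_t-\E_t\widetilde G_t$. Finally, $\E\xi_{i,t}^2=\nu^2/q_t\le\nu^2S/\eta_t$. The sum defining $\widetilde G_t$ has at most $N/2$ independent terms, each of variance at most $\E_tZ_k^2\le2\eta_t\nu^2S$. This gives the bound on $\E_t\omega_t^2$.

To spread the decay evenly over each period, let $\varrho_t=\mu^{\{(t-1)/B\}}$, where $\{\cdot\}$ is the fractional part. Then $\varrho_t\in[1/2,1]$ and $\varrho_{t+1}\mu_t=\varrho_t\mu^{1/B}$. Also $(1-2q_t)\mu^{1/B}\ge1-22q_t$, by (\ref{phi}) and $q_t\ge1/\tau$. Multiplying (\ref{G}) by $\varrho_{t+1}$ yields
\begin{equation}\label{G2}
\varrho_{t+1}G_{t+1}\ge\varrho_tG_t-22q_tG_t-\eta_tLU_t+\frac{\eta_t\nu}8+\varrho_{t+1}\omega_t.
\end{equation}

\textit{Step 5: a good event.} Let $M_t'=\sum_{s\in I_0,\,s<t}\varrho_{s+1}\omega_s$, and consider the event
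\[
M_{t_0+n}\ge0,\qquad \max_t|M_t|\le c_1\nu S,\qquad \max_t|M_t'|\le c_1\nu S.
\]
It holds surely in case (a). In case (b), the first condition has probability at least $1/2$, by symmetry. Each of the two martingales has total variance at most $\nu^2S^2/N$. By Doob's inequality, the event has probability at least $1/2-2/(c_1^2N)$, which is at least $1/4$ for $N\ge2^{35}$. We work on this event.

Let $\Sigma=\sum_{t\in I_0}q_tG_t$. Summing (\ref{G2}) shows that, for every $t\in I_0$,
\[
G_t+22\Sigma+A+c_1\nu S\ge\frac\nu8\sum_{s=t_0}^{t-1}\eta_s.
\]
Average this inequality over $I_0$ with the weights $\eta_t/S_0$, which are at most $2q_t$. By (\ref{q}),
\[
\sum_{t\in I_0}\frac{\eta_t}{S_0}\sum_{s=t_0}^{t-1}\eta_s=\frac{S_0^2-\sum_{t\in I_0}\eta_t^2}{2S_0}\ge\frac S8.
\]
We obtain
\begin{equation}\label{key}
24\Sigma+A+c_1\nu S\ge\frac{\nu S}{64}.
\end{equation}

\textit{Step 6: conclusion.} Suppose first that $A\ge4\theta S$. By (\ref{Xlow}), $X_t\ge\theta S\ge\theta/L$ during $n$ rounds. So (\ref{wall}) gives $\Err_T\ge\theta^2/(5L)$.

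Suppose instead that $A<4\theta S$. Then $A\le QA\le4c_1\nu S$, and (\ref{Xup}) gives $X_t\le5c_1\nu S$ on $I_0$. By (\ref{GX}), (\ref{q}) and the definition of $q_t$,
\[
\Sigma\le\frac1\tau\sum_{t\in I_0}(X_t)_++5c_1\nu S+2QA\le\frac1\tau\sum_{t\in I_0}(X_t)_++13c_1\nu S.
\]
Substitute this into (\ref{key}). Since $317c_1<1/128$, we get $\sum_{t\in I_0}(X_t)_+\ge\tau\nu S/3072$. Finally, $\tau S\ge T/(LQ)$, so (\ref{wall}) gives
\[
\Err_T\ge\frac{\theta\nu}{3072\,LQ}=\frac{\theta^2}{3072\,c_1L}\ge\frac{\theta^2}L.
\]
This completes the proof.

\subsection{Proof of Theorem \ref{t:main}}\label{p:main}
If $T\le\tau$, then $\mathcal R_{K,\chi}(T)=LR^2$. Both bounds then follow from Theorem \ref{t:upper} with $H_t=\tau$ and from Lemma \ref{l:easy} with $j=1$. Assume now that $T>\tau$.

\textit{Upper bound.} If $H_T\le\Gamma T$ with $\Gamma\ge1$, then (\ref{sched}) gives
\[
\frac{c_0R^2}{T\eta_T}\le\eps_1+\frac{16\ell R(LR+\zeta)}{KT}+\ell^{\frac{p-1}p}\Gamma^{\frac1p}\eps_2+\Gamma^{\frac13}\big(\eps_3+\chi\ell^{\frac23}\eps_4\big).
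\]
Here $LR^2/T\le\eps_1$. If $\eps_3\le LR^2$, then also $R\zeta/T\le(\eps_3^3/(LR^2))^{1/2}\le\eps_3$. If $\eps_3>LR^2$, then $\mathcal R_{K,\chi}(T)=LR^2$. In either case,
\begin{equation}\label{plug}
\min\Big\{2LR^2,\ \frac{4R^2}{T\eta_T}\Big\}\le C\ell\,\Gamma^{1/p}\,\mathcal R_{K,\chi}(T).
\end{equation}
Apply Theorem \ref{t:upper} with $H_t=T$ and $\Gamma=1$.

\textit{Lower bound.} It suffices to bound $\mathcal E_{K,\chi}(T,\delta)$ from below by $c\min\{LR^2,\eps_j\}$ for each term $\eps_j$ that is present. Since $\delta<1/4$, events of probability $1/4$ suffice. Lemma \ref{l:easy} covers $j=1,2$. For any $\nu$,
\[
\Big(\frac{\sqrt L\nu\tau R^2}T\Big)^{\frac23}=\Big(\frac{\nu^2}L\Big)^{\frac13}\eps_1^{\frac23}\le\max\Big\{\frac{\nu^2}L,\ \eps_1\Big\}.
\]
So the left side is either at most $\eps_1$, or its minimum with $LR^2$ equals $\eps(\nu)$. Theorem \ref{t:lower}(a) therefore covers $j=3$. Theorem \ref{t:lower}(b) covers $j=4$ when $N\ge N_0$. For $N<N_0$, the identity
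\[
\eps_4^3=\eps_1\eps_2^2\,K^{\frac{2p-2}p}\Big(\frac\tau T\Big)^{\frac{2-p}p}
\]
gives $\eps_4\le N_0^{1/3}\max\{\eps_1,\eps_2\}$, and Lemma \ref{l:easy} applies again.

\end{document}
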